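# Subspace clustering under adversarial noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace clustering when an adversary, having seen all the data, moves every point by a constant fraction of its length. For subspaces of dimension $d$ with $O(d)$ points each, earlier guarantees required such perturbations to be $O(1/\sqrt d)$. We give an algorithm that tolerates a constant noise level $\sigma$, finds all the subspaces, and misclassifies $O(\sigma^2d)$ points per subspace. We show that no method improves on this noise level or this error rate by more than a constant factor. The algorithm runs in polynomial time if the affinity between subspaces is below a small multiple of $1/\sqrt{\log N}$, where $N$ is the number of points. When $N$ is polynomial in $d$, it also does so at any fixed affinity below one if the clusters have somewhat more than $\sqrt N$ points. At bounded sampling density, a lower bound for low-degree polynomials matches both conditions. As a consequence of the upper bound, we obtain exact clustering when a constant fraction of the entries of each point is missing or corrupted, independently across points.

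## 1. Introduction

### 1.1. Motivation

Subspace clustering asks for a partition of a point cloud into groups, each lying near its own low-dimensional linear subspace. Building on sparse subspace clustering (SSC) [10], Soltanolkotabi, Elhamifar and Candès [23] proved that a tractable method finds correct neighbors in a demanding regime. The number of points per subspace is a constant multiple of its dimension $d$, the subspaces may intersect, and the noise is a constant fraction of the signal.

The noise in that theory is Gaussian, isotropic and independent of the signal, so it is nearly orthogonal to everything else in the problem. Occlusions, missing entries, saturation and departures from linearity do not behave this way. Among the open problems listed in [23] are the largest noise level any method can tolerate, a deterministic theory, guarantees for the final clusters, and the treatment of missing or corrupted entries.

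This paper addresses these questions for noise about which nothing is known except its size. To our knowledge, all earlier guarantees for such noise with $O(d)$ points per subspace stop at a noise level of order $1/\sqrt d$ or below [6, 28]. We show that this is, up to a logarithm, the point at which error-free clustering becomes impossible. We also show that all the subspaces and nearly all the labels can be recovered up to a constant noise level, and we determine the optimal number of errors. Finally, we locate the boundary of tractability. A logarithmic affinity condition of the kind used in [23] turns out to be part of that boundary, in the sense of low-degree polynomials.

### 1.2. Problem formulation and model

There are $L\ge2$ unknown subspaces $S_1,\dots,S_L$ of $\mathbb R^n$, with dimensions $d_\ell$ and orthogonal projectors $P_\ell$. The indices $1,\dots,N$ are divided into unknown clusters $I_\ell$ of sizes $N_\ell$, and $\ell(i)$ is the label of $i$. As in the semirandom model of [22], the subspaces are arbitrary and the clean points $x_i$ are independent, with $x_i$ uniform on the unit sphere of $S_{\ell(i)}$. We observe

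$$y_i=x_i+z_i,\qquad \|z_i\|\le\sigma. \tag{1.1}$$

The vectors $z_i$ may depend in any way on the subspaces, the labels and all the clean points. We assume that dimensions and cluster sizes are comparable: for known integers $d,m$ and a fixed $\beta\ge2$,

$$d/\beta\le d_\ell\le d,\qquad m\le N_\ell\le\beta m. \tag{1.2}$$

The *number of errors* of an estimated partition is the number of wrong labels under the best one-to-one matching of its groups with the clusters.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\langle B,B'\rangle=\operatorname{tr}B^TB'$. The letters $c,C$ denote positive constants that depend only on $\beta$ unless stated otherwise.

### 1.3. What makes adversarial noise hard?

#### 1.3.1. Affinity and sampling density

We keep the two parameters of [23].

**Definition 1.1.** The *sampling density* is $\rho=m/d$. The *affinity* is given by

$$\operatorname{aff}^2=\max_{k\ne\ell}\frac{\langle P_k,P_\ell\rangle}{\min(d_k,d_\ell)}.$$

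A *separation* is any $\Delta\in(0,1]$ with $\operatorname{aff}^2\le1-\Delta^2$.

In particular, $\|(I-P_\ell)P_k\|_F^2\ge\Delta^2d_k$ for $k\neq \ell$. A typical point is therefore at distance about $\Delta$ or more from the other subspaces.

#### 1.3.2. Inner products are drowned

Two points of one cluster have an inner product of order $1/\sqrt d$. The adversary can change inner products by a constant. It can, for example, superimpose a second union of subspaces at scale $\sigma$, with a different partition and smaller dimensions. The strongest correlations then point to the wrong neighbors.

#### 1.3.3. Points can be detached

The adversary can choose $q$ points of a cluster and project all the others onto the orthogonal complement of their span. Each point moves by about $\sqrt{q/d}$, and the chosen points lose every link with the rest of their cluster. This suggests that about $\sigma^2d$ labels per cluster are beyond recovery.

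## 2. Clustering under adversarial noise: Methods and concepts

### 2.1. A certificate that ignores the noise

We search directly for $m$ points near a subspace of dimension $r\le d$. With indicators $w_i$ and a symmetric matrix $\Pi$, the unknowns obey

$$w_i^2=w_i,\qquad \sum_iw_i=m,\qquad \Pi^2=\Pi,\qquad \operatorname{tr}\Pi=r. \tag{2.1}$$

If the selected $y_i$ are near the range of $\Pi$, so are the selected $x_i$, whatever the noise. It remains to show that the clean data admit no spurious solution. Put

$$\xi_i=x_ix_i^T-P_{\ell(i)}/d_{\ell(i)}.$$

When $\|\sum_iw_i\xi_i\|_F$ is much smaller than $m/\sqrt d$, a subspace close to the selected points must nearly contain a subspace from which they came. For an efficient algorithm, this bound must also hold for the solutions of a convex relaxation.

### 2.2. Finding the subspaces

A *pseudo-expectation* of degree $4t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4t$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2t$. It *satisfies* an equation $g=0$ if $\tilde{\mathbb E}[gp]=0$ whenever $\deg(gp)\le4t$. Evaluation at a solution of the equations is an example.

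Let $\delta=\varepsilon\Delta$, where $\varepsilon$ is a small constant fixed in Section 3.2. Let $\mathcal F$ be the list of projectors already found. We look for a pseudo-expectation of degree $4t$ that satisfies (2.1) and

$$\tilde{\mathbb E}\sum_iw_i\,y_i^T(I-\Pi)y_i\le\delta^2m, \tag{2.2}$$

$$\tilde{\mathbb E}\big[w_i\langle Q,I-\Pi\rangle\big]\ge\tfrac14\Delta^2\operatorname{tr}(Q)\,\tilde{\mathbb E}w_i\qquad\text{for all } i\text{ and all }Q\in\mathcal F. \tag{2.3}$$

The last constraint keeps a subspace from being found twice. This is a semidefinite program of size $(Nn)^{O(t)}$. As is customary, we ignore rounding errors in solving it, and we break ties by a fixed rule.

Call a projector $R$ *new* if $\langle Q,I-R\rangle\ge\frac14\Delta^2\operatorname{tr}Q$ for all $Q\in\mathcal F$. Its *cost* is the average of the $m$ smallest values of $\|(I-R)y_j\|^2$.

**Algorithm 1 (search).** Start with $\mathcal F$ empty and repeat the following at most $N$ times.

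1. Find the smallest $r\in\{1,\dots,d\}$ for which the program is feasible, and a solution $\tilde{\mathbb E}$. Stop if there is none.
2. For each $i$ with $\tilde{\mathbb E}w_i>0$, form $\Pi_i=\tilde{\mathbb E}[w_i\Pi]/\tilde{\mathbb E}w_i$. Let $R_i$ be the projector onto its top $r$ eigenvectors.
3. Add to $\mathcal F$ a new $R_i$ of least cost. Stop if none is new.

### 2.3. Refinement

The search is accurate at scale $\delta$. A trimmed principal component analysis brings the error down to the scale of the actual noise.

**Algorithm 2 (complete procedure).**

1. Run Algorithm 1.
2. For each $Q\in\mathcal F$, repeat the following $\lceil\log_2(8d)\rceil$ times. Set $T(Q)=\{j:\|(I-Q)y_j\|\le\Delta/2\}$. Replace $Q$ by the projector onto the eigenvectors of $\sum_{j\in T(Q)}y_jy_j^T$ whose eigenvalues exceed $\rho/8$.
3. Assign each point to the nearest of the resulting subspaces.

The procedure is given neither $L$, nor the individual dimensions, nor $\sigma$.

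## 3. Theoretical results

The basic assumption is

$$\sigma\le c_0\Delta,\qquad \rho\ge C_0/\Delta^4,\qquad d\ge C_0(\log N)^2/\Delta^4, \tag{3.1}$$

where $c_0$ is a small constant and $C_0$ a large one. For a fixed affinity below one, this allows constant noise and constant sampling density. Either of the next two conditions makes the problem tractable.

- *Affinity condition.* We have $\operatorname{aff}\le c_0/\sqrt{\log N}$. In this case we take $\Delta=1/2$.
- *Size condition of order $t$.* With $\Lambda=C_t\Delta^{-8}\log N$, where $C_t$ is a large constant depending on $t$ and $\beta$,
$$m\ge\Lambda^{2t+1}\sqrt N\qquad\text{and}\qquad L\le(d/\Lambda)^t.$$

For fixed $\Delta$ and $\gamma>0$, the size condition holds for large $N$ with $t=\lceil1/\gamma\rceil$ if $m\ge N^{1/2+\gamma}$ and $d\ge N^\gamma$. At bounded density, it holds with $t=1$ if $L\le d^{1-\gamma}$.

### 3.1. Main results

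**Theorem 3.1 (Recovery under adversarial noise).** *Assume (3.1). Run Algorithm 2 with $t=1$ under the affinity condition, with $t$ under the size condition of order $t$, and with $t=N$ if neither is assumed. With probability at least $1-N^{-5}$, the following holds simultaneously for all noise vectors obeying (1.1). The algorithm returns exactly $L$ projectors, which can be numbered so that*

$$\|Q_\ell-P_\ell\|_F^2\le C\sigma^2d\qquad\text{for every }\ell,$$

*and its number of errors is at most*

$$L\,\big\lfloor C\sigma^2d/\Delta^2\big\rfloor. \tag{3.2}$$

The running time is polynomial for fixed $t$. The choice $t=N$ amounts to exhaustive search, and shows that (3.1) alone suffices statistically. The fraction of wrong labels is $O(\sigma^2/(\Delta^2\rho))$, and there are none when $\sigma\le c\Delta/\sqrt d$.

**Theorem 3.2 (Statistical limits).** *Let $L$ be even, $m\ge d\ge3$, $n\ge Ld$ and $\Delta\in(0,1]$. For every clustering method, there are $L$ subspaces of dimension $d$ with separation $\Delta$, clusters of size $m$, and an adversary obeying (1.1), for which the expected number of errors is at least*

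- *$cL\sigma^2d/\Delta^2$, if $C\Delta\sqrt{(\log N)/d}\le\sigma\le\Delta$;*
- *$cN$, if $\sigma\ge\Delta$.*

Thus the noise level in (3.1) is optimal up to a constant, and so is the rate (3.2) over the stated range. The threshold for error-free clustering is $\Delta/\sqrt d$, up to a factor $\sqrt{\log N}$. This is so even for mutually orthogonal subspaces.

The next result concerns the case where both tractability conditions fail.

**Theorem 3.3 (Computational limits).** *Fix $\sigma\in(0,1)$, an integer $\rho\ge2$, and $0<\gamma<\gamma'$. Let $d\to\infty$ with*

$$m=\rho d,\qquad d^{1+\gamma}\le L\le d^{1+\gamma'},\qquad N=Lm,\qquad (\log N)^{-1/2}\le\kappa\le c\sigma,$$

*and set $n=\lceil d/\kappa^2\rceil$. There are two laws $\mathbb P_0,\mathbb P_1$ for the data with the following properties.*

(a) *With probability $1-o(1)$, each coincides with an instance of (1.1) with random subspaces of dimension $d$, affinity at most $2\kappa$, and clusters of size $m$ or $m+1$. There are $L-1$ subspaces under $\mathbb P_0$ and $L$ under $\mathbb P_1$.*

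(b) *For some $c'>0$ depending on the fixed parameters, uniformly over polynomials $f$ in the data of degree at most $c'\kappa^2(\log N)^2$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

The degree in (b) is of larger order than $\log N$ exactly when $\kappa\sqrt{\log N}\to\infty$. Failure at such degrees is a standard form of evidence against polynomial-time algorithms [16]. It is not a proof of hardness for all algorithms, and the heuristic has known exceptions [13, 18].

For a small constant $\sigma$, a large constant $\rho$ and polynomially many subspaces, the results combine as follows.

| | $L\le d^{1-\gamma}$ | $L\ge d^{1+\gamma}$ |
|---|---|---|
| $\operatorname{aff}\le c_0/\sqrt{\log N}$ | polynomial time | polynomial time |
| affinity bound $\gg1/\sqrt{\log N}$, bounded away from one | polynomial time | solvable, but low-degree polynomials cannot count the subspaces |

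The boundary $L\approx d$ corresponds to $m\approx\sqrt N$, as for planted cliques [1].

The errors in Theorem 3.2 arise because the perturbation of one point may depend on the other points. Without this freedom, they can be avoided. Define the *leave-one-out rule* as follows. Run Algorithm 2 without $y_i$ and take the returned subspace nearest to $y_i$. Give $i$ the label of the full-data projector $Q_\ell$ closest to it in Frobenius norm.

**Theorem 3.4 (Exact clustering).** *In the setting of Theorem 3.1, suppose that every $N_\ell>m$ and that each $x_i$ is independent of $(y_j)_{j\ne i}$. The bound on $\|z_i\|$ need not hold surely. The leave-one-out rule makes no error with probability at least $1-2N^{-5}-\mathbb P(\max_i\|z_i\|>\sigma)$.*

The noise $z_i$ may still be biased, anisotropic, and chosen maliciously as a function of $x_i$ and the subspaces.

### 3.2. A deterministic guarantee

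Randomness enters Theorem 3.1 only through four properties of the clean points. Let $A\ge1$, and set $\varepsilon=1/(200\sqrt{\beta A})$ and $\delta=\varepsilon\Delta$.

- **(D1)** Every pseudo-expectation of degree $4t$ satisfying $w_i^2=w_i$ and $\sum_iw_i=m$ obeys $\tilde{\mathbb E}\|\sum_iw_i\xi_i\|_F^2\le\delta^4m^2/d$.
- **(D2)** If $j\notin I_\ell$, then $\|(I-P_\ell)x_j\|\ge3\Delta/4$.
- **(D3)** If $J\subset I_\ell$ omits at most $d$ indices, then $\sum_{j\in J}x_jx_j^T\succeq(\rho/2)P_\ell$.
- **(D4)** If $\|B\|\le1$ and $\|B\|_F^2\le\Delta^2d/A$, then at most $A\|B\|_F^2/\Delta^2$ indices $j$ have $\|Bx_j\|\ge\Delta/8$.

**Theorem 3.5 (Deterministic model).** *Let $x_i\in S_{\ell(i)}$ be any unit vectors for which (1.2) and (D1)–(D4) hold. If $\rho\ge64A/\Delta^2$ and $\sigma\le\delta$, then Algorithm 2 returns $L$ projectors with $\|Q_\ell-P_\ell\|_F^2\le48\beta\sigma^2d$. It makes at most $L\lfloor48A\beta\sigma^2d/\Delta^2\rfloor$ errors.*

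In the semirandom model, $A$ is a constant depending only on $\beta$.

## 4. Missing and corrupted entries

Suppose that, on top of (1.1), up to $\theta n$ entries of each point are erased or overwritten. Their positions and the new values are arbitrary. We make the usual incoherence assumption, that every diagonal entry of $P_\ell$ is at most $\mu d_\ell/n$. Fill the erased entries with zeros and clip all entries to $[-b,b]$, where

$$b^2=\frac{2\mu}{n}\log\frac1{\mu\theta}.$$

**Corollary 4.1.** *Assume (3.1) with $\sigma\le c_0\Delta/2$, and let $0<\mu\theta\le c\Delta^2/\log(2/\Delta)$. Outside a further event of probability $N^{-5}$, Theorem 3.1 applies to the clipped data with noise level*

$$\sigma'=\sigma+C\sqrt{\mu\theta\log(1/(\mu\theta))}+C\sqrt{(\log N)/d}.$$

*If every $N_\ell>m$ and each $x_i$ is independent of the other observed points, then Theorem 3.4 applies as well, and the clustering is exact.*

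For bounded $\mu$ and fixed $\Delta$, a constant fraction of every point may be lost or corrupted, at constant sampling density. The data matrix may have full rank. Once the clusters are exact, any method for a single subspace, such as robust PCA [4], can be applied to each cluster under its own hypotheses.

## 5. Comparisons with other works

We use the three criteria proposed in [23].

*Robustness.* Wang and Xu [28] analyzed SSC under deterministic noise. As computed in [6], their bound allows $\sigma=O(1/d)$ for random subspaces at bounded density. Charles, Jalali and Willett [6] reached $O(1/\sqrt d)$, and a fraction $O(1/d)$ of missing entries; Tsakiris and Vidal [24] have a similar result for missing entries. These theorems concern false discoveries, and a merging step that yields whole clusters is studied in [27]. The algebraic method of [5] allows adversarial noise, but its error bounds multiply that noise by polynomial factors and condition numbers. For isotropic Gaussian noise in a large ambient space, levels above ours are tolerable [11, 28]. Theorem 3.2 rules this out for adversarial noise.

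*Tractability.* The closest methods are the sum-of-squares algorithms for list-decodable subspace recovery. Raghavendra and Yau [20] allow additive adversarial noise, and also arbitrary outliers, which we do not. Applied to $L$ clusters, their error bound carries a factor $L^5$. It is informative when $\sigma\le1/\mathrm{poly}(L)$, with time and sample size $n^{\mathrm{poly}(L)}$. Bakshi and Kothari [3] obtain a fixed polynomial time from about $(nL\log n)^{16}$ samples, in a theorem stated without additive noise. Under the affinity condition, our noise level and sampling density depend on neither $L$ nor $n$.

*Efficiency.* Our affinity condition is weaker than the $O(1/\log N)$ condition of [23], and Theorem 3.4 covers the final partition in the Gaussian model studied there. On the other hand, [23] does not require (1.2). Guarantees for greedy and $K$-subspaces methods without noise appear in [19, 26].

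Several of our tools are borrowed. The system (2.1) and rounding by conditioning come from [3, 14, 20], which build on [12, 15]. Lemma A.2 is a form of the certifiable hypercontractivity used in [3]. Certificates for sparse singular values, of which (D1) is an instance, are studied in [7]. For sparse PCA, d'Orsi et al. [9] showed that certificates give robustness to perturbations and that perturbations can move a computational threshold; see also [2]. The calculation in Section A.6 follows the scheme of [8, 16]. What is new here is the certificate at bounded density under either condition, the optimal error count, and the detachment constructions behind both lower bounds.

## 6. Discussion and open problems

Constant noise and constant sampling density are compatible with no assumption on the noise other than its size. The price is of order $\sigma^2d/\Delta^2$ labels per subspace, and it cannot be avoided. Several questions remain.

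- Our semidefinite program is too large for practical use. Can a first-order method attain (3.2)?
- We do not claim that the density $\Delta^{-4}$ is optimal as the affinity tends to one.
- Theorem 3.3 treats bounded density and a restricted class of tests. A reduction from a standard hard problem would be stronger.
- Subspaces of very different dimensions are not covered. Points detached from many small subspaces might conceal a large one.

## Appendix: Proofs

### A.1. Proof of Theorem 3.5

We have $\tilde{\mathbb E}[w_iv^T\Pi v]=\tilde{\mathbb E}\|w_i\Pi v\|^2\geq 0$ for every $v$, and likewise with $I-\Pi$ in place of $\Pi$. Hence $0\preceq\tilde{\mathbb E}[w_i\Pi]\preceq(\tilde{\mathbb E}w_i)I$. In particular $0\preceq\Pi_i\preceq I$ and $\operatorname{tr}\Pi_i=r$.

We show that Algorithm 1 maintains the following invariant: for some set $\mathcal K$ of labels,

$$\mathcal F=\{Q_k:k\in\mathcal K\},\qquad \|Q_k-P_k\|_F\le20\delta\sqrt{d_k}. \tag{A.1}$$

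Since $20\delta\le\Delta/10$, this implies $0.9\sqrt{d_k}\le\sqrt{\operatorname{tr}Q_k}\le1.1\sqrt{d_k}$.

**Lemma A.1.** *Assume (A.1). Let $\tilde{\mathbb E}$ satisfy (2.1) with $r\le d$, (2.3), and (2.2) with $\delta^2$ replaced by some $s^2\le84\delta^2$. Then there is an $i$ with $\tilde{\mathbb E}w_i>0$ whose label $\ell$ is not in $\mathcal K$, and*
$$\langle P_\ell,I-\Pi_i\rangle\le(2s^2+3\delta^2)d_\ell.$$

*Proof.* Since $\operatorname{tr}\xi_i=0$,

$$\sum_i(\tilde{\mathbb E}w_i)\frac{\langle P_{\ell(i)},I-\Pi_i\rangle}{d_{\ell(i)}}=\sum_i(\tilde{\mathbb E}w_i)\,x_i^T(I-\Pi_i)x_i+\tilde{\mathbb E}\Big\langle\sum_iw_i\xi_i,\Pi\Big\rangle.$$

The first term on the right is at most $(2s^2+2\delta^2)m$, because $x_i^T(I-\Pi_i)x_i\le2y_i^T(I-\Pi_i)y_i+2\sigma^2$. The second is at most $\delta^2m$, by Cauchy–Schwarz, (D1) and $\tilde{\mathbb E}\|\Pi\|_F^2=r$. The weights $\tilde{\mathbb E}w_i$ sum to $m$, so some $i$ satisfies the stated inequality.

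Suppose its label $\ell$ were in $\mathcal K$. Then (2.3) and (A.1) would give

$$\|(I-\Pi_i)^{1/2}P_\ell\|_F\ge\tfrac\Delta2\sqrt{\operatorname{tr}Q_\ell}-\|Q_\ell-P_\ell\|_F\ge0.35\,\Delta\sqrt{d_\ell}.$$

The square of the left side is $\langle P_\ell,I-\Pi_i\rangle\le171\delta^2d_\ell<0.01\Delta^2d_\ell$, a contradiction. ∎

**The search.** If $\mathcal K$ contains all labels, the lemma shows that the program is infeasible, and the algorithm stops. Assume from now on that some label is missing.

First, any projector $R$ with $\|R-P_\ell\|_F^2\le40\delta^2d$ for some $\ell\notin\mathcal K$ is new. Indeed, for $k\in\mathcal K$,

$$\|(I-R)Q_k\|_F\ge\|(I-P_\ell)P_k\|_F-\|Q_k-P_k\|_F-\|R-P_\ell\|_F\ge0.8\,\Delta\sqrt{d_k}\ge\tfrac\Delta2\sqrt{\operatorname{tr}Q_k}.$$

In particular, $P_\ell$ together with any $m$ points of $I_\ell$ is a feasible solution. The selected $r$ therefore obeys $r\le d_\ell$ for every $\ell\notin\mathcal K$. For such $\ell$, and any $0\preceq B\preceq I$ of trace $r$,

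$$\|B-P_\ell\|_F^2\le r+d_\ell-2\langle B,P_\ell\rangle\le2\langle P_\ell,I-B\rangle. \tag{A.2}$$

Take $i$ and $\ell$ from Lemma A.1 with $s=\delta$. By (A.2), $\|\Pi_i-P_\ell\|_F^2\le10\delta^2d_\ell$. The top $d_\ell$ eigenvalues of $\Pi_i$ have average at least $1-5\delta^2$, and hence so do the top $r$. This gives $\|R_i-\Pi_i\|_F^2\le2r-2\langle R_i,\Pi_i\rangle\le10\delta^2r$. Thus $\|R_i-P_\ell\|_F^2\le40\delta^2d_\ell$, and $R_i$ is new.

For any $J\subset I_\ell$ of size $m$, (D1) gives

$$\frac1m\sum_{j\in J}\|(I-R_i)x_j\|^2=\frac{\|(I-R_i)P_\ell\|_F^2}{d_\ell}-\frac1m\Big\langle\sum_{j\in J}\xi_j,R_i\Big\rangle\le41\delta^2.$$

So $R_i$ has cost at most $82\delta^2+2\sigma^2\le84\delta^2$. The projector $Q$ chosen by the algorithm is therefore new and has cost at most $84\delta^2$.

Apply Lemma A.1 to evaluation at $Q$ and its $m$ nearest points. With (A.2), we get $\|Q-P_{\ell'}\|_F^2\le342\delta^2d_{\ell'}$ for some $\ell'\notin\mathcal K$. This preserves (A.1), so the search ends with exactly $L$ projectors.

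**The refinement.** Fix $\ell$, and suppose that the current projector has error $\eta=\|Q-P_\ell\|_F^2\le\Delta^2d/A$. This holds initially by (A.1). Call $j$ *exceptional* if $\|(Q-P_\ell)x_j\|\ge\Delta/8$. By (D4), the number $\nu$ of exceptional indices obeys $\nu\le A\eta/\Delta^2\le d$.

Consider a nonexceptional $j$. If $j\in I_\ell$, then $\|(I-Q)y_j\|<\Delta/4$. If $j\notin I_\ell$, then $\|(I-Q)y_j\|>\Delta/2$ by (D2). Hence

$$T(Q)\text{ and }I_\ell\text{ differ only in exceptional indices.} \tag{A.3}$$

With $\tau=\rho/8$, the next projector $Q'$ minimizes

$$\Psi(R)=\sum_{j\in T(Q)}\|(I-R)y_j\|^2+\tau\operatorname{tr}R$$

over all projectors. Since $\|y_j\|\le2$, we have $\Psi(P_\ell)\le\sigma^2N_\ell+4\nu+\tau d_\ell$. Using $\|(I-Q')y_j\|^2\ge\frac12\|(I-Q')x_j\|^2-\sigma^2$ and (D3),

$$\Psi(Q')\ge2\tau\langle P_\ell,I-Q'\rangle-\sigma^2N_\ell+\tau\operatorname{tr}Q'.$$

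Now $2\langle P_\ell,I-Q'\rangle+\operatorname{tr}Q'-d_\ell=\|Q'-P_\ell\|_F^2$. The new error $\eta'$ therefore satisfies

$$\eta'\le16\beta\sigma^2d+32\nu/\rho\le16\beta\sigma^2d+\eta/2. \tag{A.4}$$

As $32\beta\sigma^2\le\Delta^2/A$, the bound $\eta\le\Delta^2d/A$ persists. Before the last iteration, $\eta\le32\beta\sigma^2d+\Delta^2/(4A)$. So either $\eta\le64\beta\sigma^2d$, or $\eta<\Delta^2/A$ and $\nu=0$. In both cases (A.4) gives $\eta'\le48\beta\sigma^2d$.

By (A.3), a misclassified point is exceptional for at least one final projector. Applying (D4) to each of them gives the error count. ∎

### A.2. Probabilistic tools and conditions (D2)–(D4)

Below, "with high probability" means with failure probability at most $N^{-10}$. The constants are chosen in the order $A$, $c_0$, $C_0$. We use three standard facts.

**(F1)** If $f$ is a 1-Lipschitz function of $(x_1,\dots,x_N)$ in Frobenius norm, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cdu^2}$ [17]. In particular, $\operatorname{Var}f\le C/d$.

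**(F2)** Let $X$ have $k$ independent columns, uniform on the unit sphere of $\mathbb R^p$. With probability at least $1-2e^{-u^2}$, the $\min(k,p)$ singular values of $\sqrt pX$ are within $C(\sqrt{\min(k,p)}+u)$ of $\sqrt{\max(k,p)}$. The same holds for a standard Gaussian $p\times k$ matrix [25, Theorems 5.39 and 5.58].

**(F3)** Let $i\in I_\ell$. For symmetric $H$, put $H_0=P_\ell HP_\ell-\langle P_\ell,H\rangle P_\ell/d_\ell$. Then, for $p\ge2$,

$$\|\langle\xi_i,H\rangle\|_{L^p}\le\frac{Cp\|H\|_F}{d},\qquad \mathbb E\langle\xi_i,H\rangle\langle\xi_i,H'\rangle=\frac{2\langle H_0,H_0'\rangle}{d_\ell(d_\ell+2)}.$$

To obtain (F3), write $x_i=g/\|g\|$ with $g$ standard Gaussian in $S_\ell$. Then $g^TH_0g=\|g\|^2\langle\xi_i,H\rangle$ is a product of independent factors, and the moment formulas for Gaussian quadratic forms apply.

**Condition (D2).** For $j\notin I_\ell$, the 1-Lipschitz function $\|(I-P_\ell)x_j\|$ has second moment at least $\Delta^2$. Apply (F1), (3.1) and a union bound.

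**Condition (D3).** By (F2), with high probability $\sum_{j\in I_\ell}x_jx_j^T\succeq\frac{3m}{4d_\ell}P_\ell$ for all $\ell$. Each cluster has at most $\exp(2d\log(e\beta\rho))$ subsets of size $d+1$. By (F2) and a union bound, each such subset contributes a matrix of norm at most $Cd\log(e\beta\rho)/d_\ell\le m/(4d_\ell)$. So (D3) holds, even with $d+1$ omitted indices.

**Condition (D4).** Let $|J|=k\le d+1$, and let $X_J$ have columns $x_j$, $j\in J$. For a unit vector $v$, the function $\|X_Jv\|$ is 1-Lipschitz with second moment one. A $1/2$-net of size $5^k$ and (F1) give $\mathbb E\|X_J\|\le C$. The function

$$f_J=\sup\{\|BX_J\|_F:\ \|B\|\le1,\ \|B\|_F^2\le k\Delta^2/A\}$$

is 1-Lipschitz. Its mean is at most $C\Delta\sqrt{k/A}$, which is below $\Delta\sqrt k/16$ for a large constant $A$. By (F1),

$$\mathbb P(f_J\ge\Delta\sqrt k/8)\le2e^{-cdk\Delta^2}\le N^{-20k}.$$

With high probability, then, $f_J<\Delta\sqrt{|J|}/8$ for all nonempty $J$ of size at most $d+1$. A matrix $B$ violating (D4) would contradict this with $|J|=\lfloor A\|B\|_F^2/\Delta^2\rfloor+1$.

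### A.3. Condition (D1) and proof of Theorem 3.1

Write $K_{ij}=\langle\xi_i,\xi_j\rangle$ and

$$\Phi=\Big\|\sum_iw_i\xi_i\Big\|_F^2=\sum_{i,j}K_{ij}w_iw_j.$$

Note that $K_{ii}\le1$. We write $p\preceq q$ when $q-p$ is a sum of squares modulo the constraints on $w$, with all terms of degree at most $4t$. This implies $\tilde{\mathbb E}p\le\tilde{\mathbb E}q$. Every monomial in $w$ of degree at most $2t$ is $\succeq0$, since it equals its square modulo the constraints.

#### A.3.1. Under the affinity condition

Here $\delta$ is a constant. Let $i\in I_k$ and $j\in I_\ell$ with $k\ne\ell$. Apply (F1) first to $x_i$, and then to $x_j$ given $x_i$. With high probability, for all such pairs,

$$\|P_\ell x_i\|\le\operatorname{aff}+C\sqrt{(\log N)/d},\qquad |x_i^Tx_j|\le C\|P_\ell x_i\|\sqrt{(\log N)/d}.$$

Dropping the two nonpositive terms in the expansion of $K_{ij}$,

$$K_{ij}\le(x_i^Tx_j)^2+\frac{\langle P_k,P_\ell\rangle}{d_kd_\ell}\le\frac Cd\Big(\operatorname{aff}^2\log N+\frac{(\log N)^2}d\Big)\le\frac{\delta^4}{2d}.$$

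Pairs from different clusters thus contribute at most $\delta^4m^2/(2d)$ to $\tilde{\mathbb E}\Phi$.

Now fix one cluster. Let $\Xi$ be the map $v\mapsto\sum_{i\in I_\ell}v_i\xi_i$, and let $K^\circ$ be its Gram matrix with the diagonal set to zero. Then $(K^{\circ2})_{jk}=\sum_{i\in I_\ell\setminus\{j,k\}}K_{ij}K_{ik}$. Given $x_j$ and $x_k$, the summands are independent. By (F3), they have mean $2K_{jk}/(d_\ell(d_\ell+2))$ and second moment at most $C/d^4$. Hence

$$\mathbb E\operatorname{tr}K^{\circ4}\le\frac C{d^4}\sum_{j,k\in I_\ell}\big(m+m^2\,\mathbb EK_{jk}^2\big)\le C\Big(\frac{m^3}{d^4}+\frac{m^4}{d^6}\Big)\le\frac{C\rho^4}d.$$

It follows that $\mathbb E\|\Xi\|^2\le1+C\rho d^{-1/4}$. Moreover, $\|\Xi\|$ is a 2-Lipschitz function of the points. By (F1), with high probability every cluster has

$$\|\Xi\|^2\le4+C\rho d^{-1/4}\le\delta^4\rho/2.$$

Pairs within clusters therefore contribute at most $(\delta^4\rho/2)\sum_i\tilde{\mathbb E}w_i^2=\delta^4m^2/(2d)$. This proves (D1) with $t=1$.

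#### A.3.2. Under the size condition

Constants in this subsection may depend on $t$.

**Lemma A.2.** *The polynomial $Cd^{-2t}\|H\|_F^{2t}-\mathbb E\langle\xi_i,H\rangle^{2t}$ is a sum of squares in the entries of the symmetric matrix $H$.*

*Proof.* In the notation of (F3), the expectation equals $\mathbb E(g^TH_0g)^{2t}/\mathbb E\|g\|^{4t}$. The denominator is at least $d_\ell^{2t}$. The $k$th cumulant of $g^TH_0g$ is $2^{k-1}(k-1)!\operatorname{tr}H_0^k$, which vanishes for $k=1$. So the numerator is a positive combination, with coefficients depending only on $t$, of products $\prod_a\operatorname{tr}H_0^{k_a}$ with $k_a\ge2$ and $\sum_ak_a=2t$.

The number of odd $k_a$ is even. We can thus write $k_a=p_a+q_a$ with positive integers such that $\sum_ap_a=\sum_aq_a=t$. In the sum-of-squares order,

$$\prod_a\operatorname{tr}H_0^{k_a}=\Big\langle\bigotimes_aH_0^{p_a},\bigotimes_aH_0^{q_a}\Big\rangle\preceq\frac12\prod_a\operatorname{tr}H_0^{2p_a}+\frac12\prod_a\operatorname{tr}H_0^{2q_a}.$$

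Separate the alternate factors in each trace on the right. Each product then takes the form $\langle h,\pi h\rangle$, where $h=H_0^{\otimes t}$ and $\pi$ permutes the entries of $h$. This equals $\|H_0\|_F^{2t}-\frac12\|h-\pi h\|_F^2$. Finally, $\|H_0\|_F^{2t}\preceq\|H\|_F^{2t}$, because $\|H\|_F^2=\|H_0\|_F^2+\|H-H_0\|_F^2$. ∎

By (F3), with high probability $|K_{ij}|\le C(\log N)/d$ for all $i\ne j$. Hence $\Phi\preceq\Phi_0:=Cm^2(\log N)/d$, in degree four. Multiplying $\Phi_0-\Phi$ by the sum of squares $\sum_{a<t}\Phi_0^a\Phi^{t-1-a}$ gives $\Phi^t\preceq\Phi_0^t$.

Put $v_i=\sum_{j\ne i}K_{ij}w_j$ and $\lambda=\delta^4\rho/3\ge1$. The univariate polynomial $p(v)=\lambda-v+\lambda^{1-2t}v^{2t}$ is nonnegative, and hence a sum of squares. So

$$\lambda w_i-w_iv_i+\lambda^{1-2t}v_i^{2t}=w_ip(v_i)+(1-w_i)\lambda^{1-2t}v_i^{2t}\succeq0.$$

Summing over $i$,

$$\Phi\preceq m+\lambda m+\lambda^{1-2t}\sum_iv_i^{2t}. \tag{A.5}$$

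For a tuple $\mathbf j=(j_1,\dots,j_{2t})$, let $w_{\mathbf j}=\prod_sw_{j_s}$ and

$$a_{\mathbf j}=\sum_{i\notin\mathbf j}\prod_sK_{ij_s},\qquad b_{\mathbf j}=\sum_{i=1}^N\mathbb E'\prod_s\langle\xi_i',\xi_{j_s}\rangle,$$

where $\mathbb E'$ averages over independent copies $\xi_i'$. Then $\sum_iv_i^{2t}=\sum_{\mathbf j}a_{\mathbf j}w_{\mathbf j}$.

Given the points indexed by $\mathbf j$, the summands of $a_{\mathbf j}$ are independent. By Hölder's inequality and (F3), each has $L^p$ norm at most $(Cp/d)^{2t}$. Their means add up to $b_{\mathbf j}$, apart from at most $2t$ terms of size $Cd^{-2t}$. By symmetrization and Khintchine's inequality, the centered sum has $L^p$ norm at most $C\sqrt{pN}(p/d)^{2t}$. Take $p=C\log N$ and a union bound. With high probability,

$$\max_{\mathbf j}|a_{\mathbf j}-b_{\mathbf j}|\le C\sqrt N(\log N)^{2t+1}d^{-2t}.$$

Lemma A.2 with $H=\sum_jw_j\xi_j$ gives $\sum_{\mathbf j}b_{\mathbf j}w_{\mathbf j}\preceq CNd^{-2t}\Phi^t$. Also $w_{\mathbf j}\succeq0$ and $\sum_{\mathbf j}w_{\mathbf j}=m^{2t}$. Therefore

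$$\sum_iv_i^{2t}\preceq C\rho^{2t}\Big[N\Big(\frac{\log N}d\Big)^t+\sqrt N(\log N)^{2t+1}\Big].$$

We have $N\le\beta Lm$ and $(\rho/\lambda)^{2t}\le C\Delta^{-8t}$. The size condition thus makes the right side at most $\lambda^{2t}m$. By (A.5), $\Phi\preceq3\lambda m=\delta^4m^2/d$, which is (D1).

#### A.3.3. With $t=N$

The indicator of a point of $\{0,1\}^N$ is a polynomial of degree $N$ that equals its square modulo the constraints. So on polynomials in $w$ of degree two, $\tilde{\mathbb E}$ is a true expectation over $\{0,1\}^N$. It is supported on sets of size $m$, since $\tilde{\mathbb E}(\sum_iw_i-m)^2=0$. It suffices to show that $\|\sum_{j\in J}\xi_j\|_F\le u:=\delta^2m/\sqrt d$ whenever $|J|=m$.

Fix $J$, number its elements $1,\dots,m$, and let $H_k=\xi_1+\dots+\xi_k$. Then

$$\|H_k\|_F^2\le m+2\sum_{j\le k}\langle\xi_j,H_{j-1}\rangle.$$

Stop the martingale on the right when $\|H_k\|_F$ first exceeds $u$. Since $m\le u^2/2$, its value is at least $u^2/4$ if this happens. By (F3), the stopped increments have conditional moment generating function at most $e$ at the argument $cd/u$. The probability of stopping is thus at most

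$$\exp(m-cdu/4)=\exp\big(m-c\delta^2m\sqrt d/4\big)\le N^{-20m},$$

by (3.1). A union bound over $J$ proves (D1).

In all three cases, (D1)–(D4) hold with probability at least $1-N^{-5}$. They do not involve the noise, so Theorem 3.5 gives Theorem 3.1. ∎

### A.4. Proofs of Theorem 3.4 and Corollary 4.1

Work on the event that (D1)–(D4) hold, with $d+1$ omissions allowed in (D3), and that $\max_j\|z_j\|\le\sigma$. The data without point $i$ then satisfy the hypotheses of Theorem 3.5. For (D1), extend a pseudo-expectation by setting $w_i=0$.

Let $Q_\ell^{(i)}$ be the projector nearest to $P_\ell$ among those returned without $y_i$, or zero if none is returned. Put $B=Q_\ell^{(i)}-P_\ell$. This matrix is independent of $x_i$. Whenever $\|B\|_F^2\le48\beta\sigma^2d$,

$$\mathbb E\big[\|Bx_i\|^2\mid B\big]\le48\beta^2\sigma^2\le(\Delta/16)^2.$$

By (F1), with high probability there is no pair $(i,\ell)$ for which this Frobenius bound holds and $\|Bx_i\|\ge\Delta/8$. On our event the Frobenius bound always holds. The argument for (A.3) then shows that $Q^{(i)}_{\ell(i)}$ gives the subspace nearest to $y_i$.

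The matching with the full-data projectors is also correct. Indeed, $\|P_k-P_\ell\|_F^2\ge2\Delta^2d/\beta$ for $k\neq\ell$, while all squared estimation errors are at most $48\beta c_0^2\Delta^2d$. This proves Theorem 3.4. ∎

For the corollary, let $\tilde y_i$ be the clipped observation. Clipping is a contraction, and the altered entries contribute at most $2b\sqrt{\theta n}$. Hence

$$\|\tilde y_i-x_i\|\le2b\sqrt{\theta n}+\sigma+\operatorname{dist}(x_i,[-b,b]^n).$$

For $i\in I_\ell$, the $a$th coordinate of $x_i$ has tails at most $2\exp(-u^2/(2s_a^2))$, where $s_a^2=(P_\ell)_{aa}/d_\ell$. Here $s_a^2\le\mu/n$ and $\sum_as_a^2=1$. Integrating, the squared distance has mean at most $\sum_a4s_a^2\exp(-b^2/(2s_a^2))\le4\mu\theta$. The distance is 1-Lipschitz, so (F1) gives $\max_i\|\tilde y_i-x_i\|\le\sigma'$ with high probability. The hypotheses ensure that $\sigma'\le c_0\Delta$. ∎

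### A.5. Proof of Theorem 3.2

Use $L/2$ independent copies of the following construction, placed in orthogonal copies of $\mathbb R^{2d}$. Choose $\phi\in(0,\pi/4]$ with $\sin2\phi=\Delta$, and a Haar orthogonal $d\times d$ matrix $O$. A point with label $s_i\in\{\pm1\}$ is

$$x_i=(\cos\phi\;a_i,\ s_i\sin\phi\;Oa_i),$$

where $a_i$ is uniform on the unit sphere of $\mathbb R^d$. The two subspaces have squared affinity $\cos^22\phi=1-\Delta^2$, and $\sin\phi\le\Delta$.

Let $q\le m/3$. Each cluster has $m-q$ fixed indices. The remaining indices form $q$ pairs, and an independent fair coin decides which member of each pair gets which label.

**Counting errors.** Suppose the observations are independent of the coins. Consider any matching of the estimated groups with the clusters. If one of the two clusters is not matched to a group containing more than half of its fixed indices, this copy has at least $(m-q)/2\ge q$ errors. Otherwise, the two matched groups are determined by the estimated partition, independently of the coins. Each pair then contains an error for at least one outcome of its coin. The expected total number of errors is therefore at least $Lq/4$.

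**Large noise.** If $\sigma\ge\Delta$, take $q=\lfloor m/3\rfloor$ and set the second half of each paired point to zero. This hides the coins.

**Moderate noise.** Take $q=\lfloor c\sigma^2d/\Delta^2\rfloor$, which is at least $\log N$ in the stated range. Let $W$ be the span of the $2q$ vectors $a_j$ of the paired points. Let $(f_j)$ be the orthonormal basis of $W$ given by the polar factor of the matrix $(a_j)$.

The adversary alters only the second half of each point. It replaces $Oa_j$ by $Of_j$ for paired points, and $Oa_i$ by $O(I-P_W)a_i$ for the others. By (F1) and (F2), with high probability every point moves by at most $C\Delta\sqrt{q/d}\le\sigma$.

Condition on the coins, on all the $a_i$, and on the restriction of $O$ to $W^\perp$. Then $(Of_j)$ is a uniformly random orthonormal basis of $(OW^\perp)^\perp$, and so is $(s_jOf_j)$. The observations are thus independent of the coins.

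Let the adversary do nothing when its budget would be exceeded. This changes the expected number of errors by at most $N^{-9}$. Finally, the bound holds on average over the matrices $O$ and the coins, so it holds for some fixed choice of them. ∎

### A.6. Proof of Theorem 3.3

Let $q=\lfloor c\sigma^2d\rfloor$ and $M=m+(L-1)q$. The data will consist of $M$ *free* points and $(L-1)(m-q)$ *filler* points.

All subspaces are independent and uniformly distributed. A uniform unit vector has projection at most $2\sqrt{d/n}\le2\kappa$ on a given $d$-dimensional subspace, with probability $1-e^{-\Omega(d)}$. Applying this to random orthonormal bases gives $\operatorname{aff}\le2\kappa$. This estimate and those in Steps 1 and 2 fail with probability $e^{-\Omega(d)}$, so union bounds are harmless.

**Step 1: Detached points can be made Gaussian.** In a subspace $S$, draw $q+1$ uniform points and $m-q$ further ones. Let $F$ be the polar factor of the matrix of the first $q+1$ points. Let $V$ be the orthogonal complement of their span within $S$. The adversary projects the $m-q$ further points onto $V$. These become filler points, and each has moved by at most $C\sqrt{q/d}$.

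It replaces the first $q+1$ points by the columns of

$$F(\Gamma^T\Gamma)^{1/2}+P_V\Gamma'.$$

Here $\Gamma$ and $\Gamma'$ are independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries, of sizes $(n-\dim V)\times(q+1)$ and $n\times(q+1)$. By (F2), each of these points moves by at most $C(\sqrt{q/d}+\kappa)\le\sigma$.

Given $V$ and the filler points, $F$ is a uniform orthonormal frame in $V^\perp$, by rotation invariance. By the polar decomposition of a Gaussian matrix, the new columns are i.i.d. $\mathcal N(0,I/n)$ and independent of the filler points. To release only $q$ such points, treat the last of the $q+1$ as an auxiliary draw made by the adversary.

**Step 2: A cluster can be made incoherent.** Let $b_j=g_j/\|g_j\|$ for $j\le m$, with independent $g_j\sim\mathcal N(0,I_d/d)$. We construct unit vectors $a_j$ such that

$$\|a_j-b_j\|\le\sigma/4,\qquad |a_i^Ta_j|\le K_0/\sqrt d\quad(i\ne j), \tag{A.6}$$

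where $K_0$ depends only on $\sigma$ and $\rho$.

Given $a_1,\dots,a_{j-1}$, let $\mathcal C=\{v:|a_i^Tv|\le K_0/(2\sqrt d)\text{ for all }i<j\}$. Šidák's inequality [21] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So, for large $K_0$,

$$\mathbb P(g_j\in\mathcal C)\ge(1-2e^{-K_0^2/8})^m\ge e^{-\sigma^2d/800}.$$

Gaussian concentration [17] gives $\mathbb P(\operatorname{dist}(g_j,\mathcal C)>u)\le e^{-du^2/4}/\mathbb P(g_j\in\mathcal C)$. Hence, with probability $1-e^{-\Omega(d)}$, we have $\operatorname{dist}(g_j,\mathcal C)\le\sigma/10$ and $\|g_j\|\ge0.9$. Normalizing the point of $\mathcal C$ nearest to $g_j$ gives an $a_j$ satisfying (A.6). If the construction ever fails, replace the whole family by a fixed family of unit vectors satisfying the second inequality in (A.6). That inequality then holds surely.

Let $G$ be an independent $n\times d$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and let $U$ be its polar factor. The points $Ub_j$ form a clean cluster. The adversary moves them to $Ga_j$, a displacement of at most $C\kappa+\sigma/4\le\sigma$.

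**Step 3: The two laws.** Under $\mathbb P_0$, apply Step 1 to $L-1$ clusters. Of these, $m$ release $q+1$ points and the others release $q$. This is possible because $m\le L-1$ for large $d$. The $M$ free points are then i.i.d. Gaussian.

Under $\mathbb P_1$, let $L-1$ clusters release $q$ points each, and apply Step 2 to one more cluster. Place its $m$ points at uniformly random positions among the free points, and call them *planted*. This proves (a).

The filler points have the same law in both cases and are independent of the free points. Averaging $f$ over them preserves both means and increases neither the degree nor $\operatorname{Var}_0f$. We may therefore assume that $f$ depends only on the free points.

**Step 4: Low-degree polynomials.** Multiply the free points by $\sqrt n$. Let $H_\alpha$ be the orthonormal Hermite polynomials in their $nM$ coordinates, and let $D$ be the degree bound in (b). By Cauchy–Schwarz, it suffices to prove that

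$$\sum_{1\le|\alpha|\le D}(\mathbb E_1H_\alpha)^2=o(1). \tag{A.7}$$

Group the multi-indices by the set $J$ of columns they involve, and put $s=|J|\le D$. Given the planted positions, $H_\alpha$ has mean zero unless all of $J$ is planted. That event has probability at most $(m/M)^s$. On that event, given the $a_j$, the $n$ rows restricted to $J$ are i.i.d. $\mathcal N(0,I+E)$. By (A.6), $\|E\|_F^2\le K_0^2s^2/d\le1/2$.

For a scalar $\mathcal N(0,1+\zeta)$ variable, the odd Hermite coefficients vanish, and the one of degree $2k$ has square $\binom{2k}k(\zeta/2)^{2k}$. The sum of the squared coefficients of a given degree is invariant under rotations. Diagonalizing $E$ and using $n/d\le2/\kappa^2$, we get, for $0<u\le1$,

$$\sum_{|\alpha|\le D}(\mathbb E_EH_\alpha)^2\le u^{-D}\det(I-u^2E^2)^{-n/2}\le u^{-D}\exp\big(2K_0^2u^2s^2/\kappa^2\big). \tag{A.8}$$

Here the sum is over multi-indices supported on $J$, and $\mathbb E_E$ is the conditional expectation just described.

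Put $h=\log(M/m^2)$. Since $L\ge d^{1+\gamma}$ and $N$ is polynomial in $d$, $h$ is at least a constant multiple of $\log N$. Let $s_0=\kappa^2h/(8K_0^2)$. For small $c'$, we have $D\le s_0h/2$.

Choose $u^2=\min(1,s_0/s)$. Then $u^{-D}\le e^{Ds/(2s_0)}\le e^{sh/4}$, and the exponential in (A.8) is also at most $e^{sh/4}$. By Jensen's inequality over $E$, the sum in (A.7) is at most

$$\sum_{s\ge1}\binom Ms\Big(\frac mM\Big)^{2s}e^{sh/2}\le\sum_{s\ge1}e^{-sh/2}=o(1).$$

This proves (b). ∎
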